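# A SHORT PROOF OF POSTERIOR CONSISTENCY FOR COVARIATE DEPENDENT MIXTURES

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the weak and strong posterior consistency theorems of Norets and Pelenis (2014) for kernel mixtures and kernel stick-breaking mixtures, with a scalar response and covariates in a cube. The two models are treated together. One random draw of the components approximates the true conditional density in both, and one coupling bounds the metric entropy of both. We keep the original assumptions on the mixed density and on the support and tails of the prior, and we weaken the decay condition on the kernel. The continuity and local oscillation conditions on the true density are replaced by integrability of the positive part of its logarithm.

## 1. INTRODUCTION

Many questions in applied economics concern the way an entire distribution, such as that of earnings or returns, moves with covariates. Mixtures whose weights depend on the covariates are a convenient Bayesian tool for such questions; see Jacobs, Jordan, Nowlan, and Hinton (1991), Geweke and Keane (2007), and Villani, Kohn, and Giordani (2009). A basic check on a prior of this kind is that the posterior concentrates near the data-generating process (DGP) in large samples.

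The general theory, due to Schwartz (1965), Barron, Schervish, and Wasserman (1999), and Ghosal, Ghosh, and Ramamoorthi (1999), reduces this check to two tasks. One must show that the prior charges every Kullback–Leibler (KL) neighborhood of the DGP. For strong consistency, one must also bound the metric entropy of sets that carry most of the prior mass.

Building on Norets (2010), Norets and Pelenis (2014), henceforth NP, carried out both tasks for two models: kernel mixtures (KM) with a prior on the number of components, and the kernel stick-breaking (KSB) mixtures of Dunson and Park (2008). Their KL approximation partitions the response and covariate spaces, coordinates several rates of refinement, and controls Riemann sums through a condition on the local oscillation of the true density. A further construction approximates a KM by a KSB mixture. Entropy is then bounded for each model separately, with a grid for each type of parameter.

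Related results cover different ground. Pati, Dunson, and Tokdar (2013) prove consistency for mixtures built from Gaussian processes. Norets and Pati (2017) obtain contraction rates for KMs with normal components, an exponential kernel, and a smooth DGP. For Gaussian mixtures without covariates, Nguyen (2026) studies KL approximation, and Bariletto and Walker (2026) prove strong consistency of location mixtures without entropy bounds. We know of no proof of NP's theorems in their original generality other than NP's own.

Our proof simplifies theirs in three ways. First, we draw the components at random instead of constructing them. With the same draws, both models estimate a smoothed version of the true density, with mean squared error of order $1/N$ for a tuning integer $N$. This removes the partitions, the Riemann sums, and the passage from one model to the other. Second, we split every component in two so as to put a fixed floor under the mixture. Approximation in probability then gives KL approximation by Fatou's lemma, and no oscillation condition is needed. Third, we read the weights of both models as the output of an accept-reject procedure. One coupling and one volume comparison then give both entropy bounds.

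Several ingredients are borrowed. Sampling from a mixing distribution is Maurey's method (Pisier, 1981), familiar from Barron (1993), Zeevi and Meir (1997), and Li and Barron (1999). Smoothing before discretizing is standard (Ghosal et al., 1999; Wu and Ghosal, 2008), and Norets and Pati (2017) also pair the true conditional density with uniform covariates. A fixed component serves as a lower bound in Norets (2010) and NP. Nguyen (2026) combines such a component with a condition like our Assumption 3.1(ii), for continuous positive densities. That small stick-breaking constants mimic normalized weights is the idea of NP's Proposition 4.1. Our sieves are essentially NP's, with the restriction on the remaining weight that they adapt from Pati et al. (2013).

Section 2 recalls the two general consistency theorems. NP rely on them as well, and they are the only results from this literature that we use without proof. Section 3 establishes weak and strong consistency for both models. Section 4 removes the continuity assumption and allows covariate dependent locations. Section 5 concludes. Proofs not given in the text are in Appendix A.

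## 2. POSTERIOR CONSISTENCY FOR CONDITIONAL DENSITIES

Let $X=[0,1]^d$, and let $\mathcal F$ be the set of measurable $f:\mathbb R\times X\to[0,\infty)$ with $\int f(y|x)\,dy=1$ for all $x$. The observations are i.i.d. from $F_0(dy,dx)=f_0(y|x)\,dy\,P(dx)$, where $f_0\in\mathcal F$ and $P$ is any probability measure on $X$. Write

$$\|f-g\|_1=\int|f-g|\,dy\,dP,\qquad D(f)=\int\log\frac{f_0}{f}\,dF_0 .$$

The second integral is well defined for any $f\ge0$ with $\int f\,dy\,dP\le1$, since the negative part of its integrand is at most $f/f_0$.

A prior $\Pi$ on $\mathcal F$ has the *KL property* if $\Pi(f:D(f)<\epsilon)>0$ for all $\epsilon>0$. The posterior is *weakly consistent* if, $F_0^\infty$-almost surely (a.s.), its mass on any given weak neighborhood of $f_0$ tends to one. Here $f$ is identified with the joint distribution $f\,dy\,dP$. The posterior is *strongly consistent* if the same holds for $\|\cdot\|_1$-neighborhoods. For $\mathcal A\subset\mathcal F$, let $J(\delta,\mathcal A)$ be the logarithm of the least number of open $\|\cdot\|_1$-balls of radius $\delta$, centered in $\mathcal F$, that cover $\mathcal A$.

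Members of $\mathcal F$ are ordinary densities with respect to $dy\,dP$, so the following results apply to them. Chapter 6 of Ghosal and van der Vaart (2017) treats general sample spaces.

**THEOREM 2.1** (Schwartz, 1965). *If $\Pi$ has the KL property, the posterior is weakly consistent.*

**THEOREM 2.2** (Ghosal et al., 1999, Theorem 2). *Let $\Pi$ have the KL property. Suppose that for every $\epsilon>0$ there are $\delta<\epsilon/4$, $\beta<\epsilon^2/8$, $c_1,c_2>0$, and sets $\mathcal F_n\subset\mathcal F$ such that $\Pi(\mathcal F_n^c)<c_1e^{-c_2n}$ and $J(\delta,\mathcal F_n)<\beta n$ for all large $n$. Then the posterior is strongly consistent.*

## 3. KERNEL MIXTURES AND KERNEL STICK-BREAKING MIXTURES

A *component* is a point $(\alpha_j,Q_j,q_j,\mu_j,\sigma_j)$ of $\Omega=(0,1)\times[0,\infty)\times X\times\mathbb R\times(0,\infty)$. Given a density $\psi$ and a kernel $K$, put

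$$\phi(y,\mu,\sigma)=\sigma^{-1}\psi\big((y-\mu)/\sigma\big),\qquad \phi_j(y)=\phi(y,\mu_j,\sigma_j),\qquad K_j(x)=K\big(-Q_j\|x-q_j\|^2\big).$$

Both models have the form $p_\theta(y|x)=\sum_j\pi_j(x)\phi_j(y)$, with weights

$$\text{KM:}\quad \pi_j=\frac{\alpha_jK_j}{\sum_{l\le m}\alpha_lK_l},\ \ j\le m;\qquad\qquad \text{KSB:}\quad \pi_j=\alpha_jK_j\prod_{l<j}(1-\alpha_lK_l),\ \ j\ge1 .$$

The parameter space $\Theta$ is the disjoint union of the $\Omega^m$, $m\ge1$, for KM, and it is $\Omega^\infty$ with the product topology for KSB. Both are metrizable. We write $\Pi$ for the prior on $\Theta$ and for the prior it induces on $\mathcal F$. As in NP, the prior is understood to be on densities, so the KSB weights sum to one $\Pi$-a.s. This is automatic when the pairs $(\alpha_j,Q_j)$ are i.i.d.

### 3.1. Weak Consistency

**Assumption 3.1.**

(i) $F_0$-almost every $(y,x)$ is a continuity point of $f_0$.

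(ii) $\int\log^+f_0\,dF_0<\infty$, where $\log^+=\max\{\log,0\}$.

In place of (ii), NP assume that for some $r>0$

$$\int\log\frac{f_0(y|x)}{\inf_{|u-y|\le r,\ \|t-x\|\le r}f_0(u|t)}\,dF_0<\infty. \tag{3.1}$$

The infimum is at most $1/(2r)$, because $f_0(\cdot|x)$ integrates to one. Hence (3.1) implies (ii). Lemma 4.17 of Nguyen (2026) makes the same observation without covariates.

**Assumption 3.2.**

(i) The density $\psi(u)$ is bounded, continuous, symmetric about zero, and nonincreasing in $|u|$.

(ii) $\log\phi(y,\mu,\sigma)$ is $F_0$-integrable for all $\mu\in\mathbb R$ and $\sigma>0$.

**Assumption 3.3.** The kernel $K:(-\infty,0]\to(0,1]$ is nondecreasing and Lipschitz, and $t^{d/2}K(-t)\to0$ as $t\to\infty$.

NP require $n^{d/2}K(-2n)/K(-n)\to0$. This implies our decay condition, since $K$ is monotone and at most one.

**Assumption 3.4.** Every nonempty open subset of $\Theta$ has positive prior probability.

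Assumptions 3.2 and 3.4 are those of NP. The next theorem therefore contains their Theorems 3.2 and 4.1.

**THEOREM 3.1.** *Under Assumptions 3.1–3.4, in either model, the prior has the KL property and the posterior is weakly consistent.*

We use two lemmas, both proved in Appendix A. The first gives a one-sided approximation in probability.

**LEMMA 3.1.** *Suppose Assumptions 3.2(i) and 3.3 hold, and let $h\in\mathcal F$ be continuous at $F_0$-almost every point. In either model, for every $\epsilon>0$ there is a $\theta$ whose weights sum to one such that $F_0(p_\theta<h-\epsilon)<\epsilon$.*

The idea is to draw $q_j$ uniformly and $\mu_j$ from $h(\cdot|q_j)$. The KM is then an importance sampling estimate of a local average of $h$ around $(y,x)$. The KSB mixture is a rejection sampling estimate of the same average.

The second lemma keeps the approximation away from zero.

**LEMMA 3.2.** *In either model, let the weights of $\theta$ sum to one and let $\eta\in(0,1)$. There is a $\theta'$ such that, for all $(y,x)$,*

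$$p_{\theta'}(y|x)\ge(1-\eta)^2p_\theta(y|x)+\eta\psi(y).$$

**Proof** (Theorem 3.1). By Assumption 3.4 and Theorem 2.1, it suffices to show that $\{\theta:D(p_\theta)<\epsilon\}$ is nonempty and open for every $\epsilon>0$. Suppose that $p_k\ge\ell$ for all $k$, where $\log\ell$ is $F_0$-integrable. Then $\log(f_0/p_k)$ is bounded above by the integrable function $\log^+f_0-\log\ell$, and Fatou's lemma gives

$$\liminf_kp_k\ge p\quad F_0\text{-a.s.}\qquad\Longrightarrow\qquad\limsup_kD(p_k)\le D(p). \tag{3.2}$$

*The set is nonempty.* Apply Lemma 3.1 with $h=f_0$ and tolerances $2^{-k}$. By the Borel–Cantelli lemma, the resulting parameters satisfy

$$\liminf_kp_{\theta_k}\ge f_0\quad F_0\text{-a.s.} \tag{3.3}$$

Let $\theta_k'$ be given by Lemma 3.2. Then (3.2), with $\ell=\eta\psi$ and $p=(1-\eta)^2f_0$, yields

$$\limsup_kD(p_{\theta_k'})\le-2\log(1-\eta).$$

This is below $\epsilon$ for small $\eta$.

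*The set is open.* Let $\theta_k\to\theta$; for KM we may take $m$ constant. Each term $\pi_j\phi_j$ is nonnegative and continuous in the parameter, so $\liminf_kp_{\theta_k}\ge p_\theta$. The first weight is at least $\alpha_1K(-Q_1d)$ for KSB and $\alpha_1K(-Q_1d)/m$ for KM, so it is bounded away from zero uniformly in $k$ and $x$. Along the sequence we also have $|\mu_1|\le b$ and $s\le\sigma_1\le s'$ for some constants $b,s,s'>0$. Keeping only the first term of the mixture, we get, for some $c>0$,

$$p_{\theta_k}(y|x)\ge c\,s^{-1}\psi\big((|y|+b)/s\big)=c\min\{\phi(y,b,s),\phi(y,-b,s)\}.$$

The logarithm of this bound is integrable by Assumption 3.2(ii). By (3.2), $\theta\mapsto D(p_\theta)$ is upper semicontinuous, so the set is open. ∎

### 3.2. Strong Consistency

For an integer $M\ge1$ and numbers $R\ge2$ and $\delta>0$, let $S(M,R,\delta)$ be the set of $\theta$ such that

$$\max\{Q_j,\ |\mu_j|,\ 1/\sigma_j,\ \log\sigma_j\}\le R\quad\text{for every component } j\le M$$

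and, in addition,

$$\begin{aligned}&\text{KM:}&& m\le M\quad\text{and}\quad K(-Q_jd)\ge1/R\ \text{ for all } j\le m;\\ &\text{KSB:}&& M\le R\quad\text{and}\quad \sup_{x\in X}\sum_{j>M}\pi_j(x)\le\delta .\end{aligned}$$

Let $\mathcal F(M,R,\delta)=\{p_\theta:\theta\in S(M,R,\delta)\}\cap\mathcal F$. The two model-specific restrictions serve the same purpose. Each guarantees that the accept-reject procedure behind the first $M$ weights uses at most $R$ trials on average.

**PROPOSITION 3.1.** *Under Assumptions 3.2(i) and 3.3, in either model,*

$$J\big(3\delta,\mathcal F(M,R,\delta)\big)\le(d+4)M\log(1+CR^3/\delta),$$

*where $C$ depends only on $d$, $\psi$, and $K$.*

The proof is in Appendix A.

**THEOREM 3.2.** *Consider either model under Assumptions 3.1–3.4. Suppose that for every $\delta>0$ there are sequences $M_n$ and $R_n$ and constants $c_1,c_2>0$ such that, for large $n$,*

$$M_n\log R_n=O(n)\qquad\text{and}\qquad\Pi\big(\theta\notin S(M_n,R_n,\delta)\big)\le c_1e^{-c_2n}. \tag{3.4}$$

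*Then the posterior is strongly consistent.*

**Proof.** Given $\epsilon>0$, take $\delta=\epsilon/13$ and $\mathcal F_n=\mathcal F(M_n,R_n,\delta)$. By Proposition 3.1 there is a $C_1$ such that $J(3\delta,\mathcal F_n)\le C_1n$ for large $n$. Put $\lambda=\epsilon^2/(10C_1)$. The sets $\mathcal F_{\lfloor\lambda n\rfloor}$ have entropy below $n\epsilon^2/9$ at radius $3\delta<\epsilon/4$, and their complements still have exponentially small prior probability. Theorems 3.1 and 2.2 complete the proof. ∎

We now recover the conditions in the form given by NP. For sequences $m_n$ and $\overline Q_n$, define

$$\begin{aligned}&\text{KM:}&&A_n=1/K(-\overline Q_nd),&&T_n=\Pi(m>m_n);\\ &\text{KSB:}&&A_n=m_n,&&T_n=\Pi\Big(\sup_{x\in X}\sum_{j>m_n}\pi_j(x)>\delta\Big).\end{aligned}$$

**COROLLARY 3.1.** *Consider either model under Assumptions 3.1–3.4. Let the triples $(\mu_j,\sigma_j,Q_j)$ be i.i.d. a priori and, for KM, independent of $m$. Suppose that for every $\delta>0$ there are sequences $m_n,\overline Q_n,\overline\mu_n,\overline\sigma_n\uparrow\infty$ and $\underline\sigma_n\downarrow0$, positive constants $c_1,c_2,b_0,b_1,b_3,b_4$, and a constant $b_2$ such that*

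$$m_n\big[\Pi(|\mu_1|>\overline\mu_n)+\Pi(\sigma_1<\underline\sigma_n)+\Pi(\sigma_1>\overline\sigma_n)+\Pi(Q_1>\overline Q_n)\big]+T_n\le c_1e^{-c_2n}, \tag{3.5}$$

$$m_n\Big(\log\Big[b_0\frac{\overline\mu_n}{\underline\sigma_n}+b_1\log\frac{\overline\sigma_n}{\underline\sigma_n}+1\Big]+b_2+b_3\log\overline Q_n+b_4\log A_n\Big)=O(n). \tag{3.6}$$

*Then the posterior is strongly consistent.*

**Proof.** Take $M_n=\lfloor m_n\rfloor$ and $R_n=\max\{\overline Q_n,\overline\mu_n,1/\underline\sigma_n,\log\overline\sigma_n,A_n\}$. The second part of (3.4) follows from (3.5) and the union bound. For large $n$ the five numbers defining $R_n$ are all at least one, so the expression in parentheses in (3.6) is at least $\min\{1,b_3,b_4\}\log R_n$ minus a constant. Since $R_n\to\infty$, this gives $M_n\log R_n=O(n)$. ∎

The corollary contains Theorems 3.3 and 4.2 of NP. They require the left side of (3.6) to be below a small multiple of $n$, with the particular constants produced by their grids. For KM they write the last term as $b_4\log K(-\overline Q_nd)$. That coefficient is negative, as their grids grow when $K(-\overline Q_nd)$ decreases, and our $b_4$ is its absolute value.

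## 4. DISCONTINUOUS DENSITIES AND COVARIATE DEPENDENT LOCATIONS

Two extensions require little extra work. The second is the one considered in Section 5 of NP.

**THEOREM 4.1.**

*(i) Theorems 3.1 and 3.2 and Corollary 3.1 remain true without Assumption 3.1(i). For KM under Assumptions 3.2–3.4, the KL property holds if and only if $\int\log^+f_0\,dF_0<\infty$.*

*(ii) Let $z:X\to[0,1]^{d_z}$ be measurable with first coordinate equal to one, and replace the locations $\mu_j$ by $\beta_j'z(x)$, $\beta_j\in\mathbb R^{d_z}$. Theorems 3.1 and 3.2 and Corollary 3.1 remain true, with or without Assumption 3.1(i), when $|\mu_j|$ is replaced by $\|\beta_j\|_\infty$ in their conditions.*

The proof is in Appendix A.

## 5. DISCUSSION

The argument separates two requirements that a direct KL approximation has to meet at the same time. The mixture must not fall much below $f_0$ at most points, and it must not be extremely small at the remaining ones. Sampling takes care of the first requirement and splitting takes care of the second. Since the floor in Lemma 3.2 does not depend on the accuracy in Lemma 3.1, the tuning parameters can be chosen one after another, with no rates to coordinate.

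The results are qualitative. We obtain no contraction rates, and for normal components with an exponential kernel the entropy bounds of Norets and Pati (2017) are sharper in their dependence on the kernel scale. Like NP, we assume bounded covariates. We do not claim that the tail conditions on the prior are necessary for strong consistency.

## APPENDIX A: Proofs

**Proof** (Lemma 3.1). Let $\sigma\in(0,1]$ and let $N\ge2$ be an integer. Draw $(q_j,\mu_j)$ independently across $j$, with $q_j$ uniform on $X$ and $\mu_j$ from $h(\cdot|q_j)$. Set

$$\alpha_j=1/N,\qquad Q_j=\sigma^{-2},\qquad\sigma_j=\sigma,$$

and for KM take $m=N$. Define

$$g_\sigma(y|x)=\frac{E[K_1(x)\phi_1(y)]}{E[K_1(x)]}.$$

*Choice of $\sigma$.* Fix $(y,x)$. A change of variables gives $g_\sigma(y|x)=E\,h(y+\sigma Z\,|\,U)$. Here $Z$ has density $\psi$, and $U$ is independent of $Z$ with density on $X$ proportional to $q\mapsto K(-\|x-q\|^2/\sigma^2)$. The set $X$ includes a cube of side $\sigma$ that contains $x$, and on this cube the kernel is at least $K(-d)$. So for every $\rho>0$, by Assumption 3.3,

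$$\Pr(\|U-x\|>\rho)\le\frac{K(-\rho^2/\sigma^2)}{\sigma^dK(-d)}\to0\quad\text{as }\sigma\to0 .$$

Thus $(y+\sigma Z,U)\to(y,x)$ in probability. As $h\ge0$, it follows that $\liminf_{\sigma\to0}g_\sigma\ge h$ at every continuity point of $h$. We can therefore fix $\sigma$ such that

$$F_0(g_\sigma<h-\epsilon/2)<\epsilon/2. \tag{A.1}$$

*Choice of $N$.* Put $\kappa=K(-d/\sigma^2)>0$ and $B=\psi(0)/\sigma$, so that $K_j\ge\kappa$ and $0\le\phi_j,g_\sigma\le B$. The KSB weights sum to one, because the mass left after $j$ components is at most $(1-\kappa/N)^j$. For fixed $(y,x)$, the variables $\xi_j=K_j(\phi_j-g_\sigma)$ are i.i.d. with mean zero and $|\xi_j|\le B$. We have

$$\text{KM:}\quad p_\theta-g_\sigma=\frac{\sum_{j\le N}\xi_j}{\sum_{j\le N}K_j};\qquad\qquad\text{KSB:}\quad p_\theta-g_\sigma=\frac1N\sum_{j\ge1}\xi_j\prod_{l<j}\Big(1-\frac{K_l}{N}\Big).$$

For KM the denominator is at least $N\kappa$, so the second moment is at most $B^2/(N\kappa^2)$. For KSB the terms are orthogonal, since $\xi_j$ is independent of the earlier draws. The second moment is then at most

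$$\frac{B^2}{N^2}\sum_{j\ge1}(1-\kappa/N)^{j-1}=\frac{B^2}{N\kappa}\le\frac{B^2}{N\kappa^2}.$$

By Fubini's theorem, in either model some realization of the draws has $\int(p_\theta-g_\sigma)^2dF_0\le B^2/(N\kappa^2)$. For large $N$, Chebyshev's inequality gives $F_0(|p_\theta-g_\sigma|>\epsilon/2)<\epsilon/2$. Together with (A.1), this proves the lemma. ∎

**Proof** (Lemma 3.2). Replace component $j$ by the two consecutive components

$$(\eta\alpha_j,\,Q_j,\,q_j,\,0,\,1)\qquad\text{and}\qquad\big((1-\eta)\alpha_j,\,Q_j,\,q_j,\,\mu_j,\,\sigma_j\big).$$

For KM the new density equals $\eta\psi+(1-\eta)p_\theta$. For KSB, put $v_j=\alpha_jK_j(x)$ and note that

$$(1-\eta v_j)\big(1-(1-\eta)v_j\big)\ge1-v_j .$$

Hence the mass left before the $j$th pair is at least the mass formerly left before component $j$. The two members of the pair thus receive weights of at least $\eta\pi_j$ and $(1-\eta v_j)(1-\eta)\pi_j\ge(1-\eta)^2\pi_j$. Sum over $j$ and use $\sum_j\pi_j=1$. ∎

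**Proof** (Proposition 3.1). Represent $\theta\in S(M,R,\delta)$ by $\zeta=(a,w)$, where $a=(\alpha_j)_{j\le M}$ and $w=(Q_j,q_j,\mu_j,\log\sigma_j)_{j\le M}$. For KM, first rescale the $\alpha_j$ to sum to one and, if $m<M$, append copies of the first component with $\alpha_j=0$. Neither change affects $p_\theta$. In the norm $\|\zeta\|=\sum_j|a_j|+\|w\|_\infty$ on $\mathbb R^{(d+4)M}$, we have $\|\zeta\|\le2R$.

Fix $x$ and two parameters $\theta,\theta'\in S(M,R,\delta)$, and put $t=\|\zeta-\zeta'\|$. If $L$ is the Lipschitz constant of $K$, then

$$|K_j-K_j'|\le L\big(d|Q_j-Q_j'|+2dR\|q_j-q_j'\|_\infty\big)\le3dLRt .$$

Consequently,

$$\Delta:=\sum_{j\le M}|a_j-a_j'|+\max_{j\le M}|K_j-K_j'|\le(1+3dL)Rt .$$

*The weights.* Generate a label by independent trials, stopping at the first acceptance.

- For KM, each trial proposes $j$ with probability $a_j$ and accepts it with probability $K_j\ge1/R$.
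- For KSB, trial $j$ proposes $j$ and accepts it with probability $a_jK_j$. We return the label $0$ after $M\le R$ rejections.

In both models, label $j\in\{1,\dots,M\}$ is returned with probability $\pi_j$, and the expected number of trials is at most $R$.

The outcome of a trial is an accepted label or a rejection. Its laws under $\theta$ and $\theta'$ assign probabilities that differ by at most $\Delta$ on every event. Couple the two runs, independently across trials, so that each pair of outcomes disagrees with probability at most $\Delta$. The returned labels can differ only if there is a disagreement at a trial that the $\theta$-run reaches. Reaching a trial depends only on the earlier trials, so the labels differ with probability at most $\sum_i\Pr(\text{trial } i\text{ is reached})\,\Delta\le R\Delta$. Therefore

$$\sum_{j\le M}|\pi_j-\pi_j'|\le2R\Delta. \tag{A.2}$$

*The mixed densities.* We use two elementary bounds that also appear in NP's Lemma A.1. By symmetry and monotonicity of $\psi$,

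$$\int|\psi(u-v)-\psi(u)|\,du=2\int_{-|v|/2}^{|v|/2}\psi(u)\,du\le2\psi(0)|v| .$$

For $\sigma\le\sigma'$ we have $\phi(\cdot,\mu,\sigma')\ge(\sigma/\sigma')\phi(\cdot,\mu,\sigma)$, so these two densities are at $L_1$ distance at most $2(1-\sigma/\sigma')\le2\log(\sigma'/\sigma)$. Hence

$$\int|\phi_j-\phi_j'|\,dy\le2\big(\psi(0)R+1\big)t. \tag{A.3}$$

*The covering.* Components beyond the $M$th carry weight at most $\delta$ in each mixture. By (A.2) and (A.3), for every $x$,

$$\int|p_\theta-p_{\theta'}|\,dy\le2\delta+\sum_{j\le M}|\pi_j-\pi_j'|+\max_{j\le M}\int|\phi_j-\phi_j'|\,dy\le2\delta+C_0R^2t,$$

where $C_0=2(2+3dL+\psi(0))$. Let $s=\delta/(C_0R^2)$. Among the parameters with $p_\theta\in\mathcal F(M,R,\delta)$, choose a maximal family whose vectors $\zeta$ are at mutual distances at least $s$. By maximality, the open $3\delta$-balls around the corresponding densities cover $\mathcal F(M,R,\delta)$. The open balls of radius $s/2$ around the chosen vectors are disjoint and lie in a ball of radius $2R+s/2$. Comparing volumes, the family has at most $(1+4R/s)^{(d+4)M}$ members. This is the claim with $C=4C_0$. ∎

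**Proof** (Theorem 4.1). (i) Continuity of $f_0$ was used only to obtain (3.3). Choose continuous, compactly supported $u_k\ge0$ on $\mathbb R\times X$ with $\|u_k-f_0\|_1\to0$. The functions $s_k(x)=\int u_k(y,x)\,dy$ are continuous and tend to one in $L_1(P)$. Thus

$$h_k=\frac{u_k+\psi/k}{s_k+1/k}$$

is a continuous member of $\mathcal F$ and, along a subsequence, $h_k\to f_0$ $F_0$-a.s. Applying Lemma 3.1 to $h_k$ with tolerance $2^{-k}$, and then the Borel–Cantelli lemma, gives (3.3).

For necessity, suppose that $D(p_\theta)<\infty$ for some KM density. This density is bounded, so $\log^+f_0\le\log^+(f_0/p_\theta)+\log^+\sup p_\theta$ is $F_0$-integrable.

(ii) A constant location $\mu$ corresponds to $\beta=(\mu,0,\dots,0)'$, so Lemmas 3.1 and 3.2 still hold. In the openness argument, $|\beta_1'z(x)|\le d_z\|\beta_1\|_\infty$ is bounded along the sequence, uniformly in $x$. In Proposition 3.1, two locations now differ by at most $d_zt$. This changes $C$ and replaces $d+4$ by $d+3+d_z$. The remaining arguments are unchanged. ∎
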